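# A critical decay exponent for banded training of Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banded training replaces the Gram matrix of a Gaussian process on the line by its $k$-banded cut-off. Ehrhardt and Tobar showed that, for the square exponential kernel and inputs with a fixed minimum spacing, a bandwidth independent of the sample size keeps the noisy cut-off positive definite. Their argument needs summable covariances, and we study how much further the conclusion extends. For stationary kernels with tail $c|\tau|^{-\alpha}+O(|\tau|^{-\gamma})$, where $0<\alpha<1<\gamma$, we prove that there is a universal critical exponent $\alpha_*$, with $0.46<\alpha_*<0.5$. Above it, at any positive noise level, every sufficiently large bandwidth works for all inputs with the given minimum spacing, although the discarded part of the matrix has unbounded norm. Below it, for every large $k$, we construct $O(k)$ inputs on which the cut-off has an eigenvalue of order $-k^{1-\alpha}$. On equispaced inputs such divergence occurs only below the Littlewood–Salem–Izumi constant $0.308\ldots$, so missing observations alone can cause it. The exact value of $\alpha_*$ is left open.

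## 1. Introduction

### 1.1. Gaussian processes and banded covariances

Consider a centred stationary Gaussian process (GP) on $\mathbb R$ with continuous covariance kernel $\kappa$, observed at $x_1<\dots<x_n$ under Gaussian noise of variance $\sigma_{\rm n}^2$ [2]. With $K=(\kappa(x_i-x_j))_{ij}$ and $\Sigma=K+\sigma_{\rm n}^2I$, the training objective is

$$
l_{\rm NLL}=\tfrac12\boldsymbol y^\top\Sigma^{-1}\boldsymbol y+\tfrac12\log|\Sigma|+\tfrac n2\log(2\pi).
$$

Ehrhardt and Tobar [1] reduce its cost from $O(n^3)$ to $O(nk^2)$ with the cut-off $L_k(K)$, which keeps the entries with $|i-j|\le k$ and sets the others to zero. Their Banded Training Covariance (BTC) loss $l_{\rm BTC}$ is the same expression with $\tilde\Sigma=L_k(K)+\sigma_{\rm n}^2I$ in place of $\Sigma$.

This loss makes sense only if $\tilde\Sigma\succ0$. The main result of [1] (Thm. 3.2 and Cor. 3.3) guarantees this for the square exponential (SE) kernel, at a bandwidth that depends on the inputs only through their minimum spacing. The proof bounds $\|K-L_k(K)\|$ by the noise variance using Gershgorin's theorem, and it adapts to any kernel with a summable decreasing envelope. The authors name the restriction to the SE kernel as a limitation to be addressed.

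### 1.2. Beyond summable covariances

For a long-memory kernel, decaying like $|\tau|^{-\alpha}$ with $\alpha<1$, this argument is unavailable. At any fixed bandwidth, $\|K-L_k(K)\|$ grows like $n^{1-\alpha}$ on a grid. However, a large discarded part does not by itself make the retained part indefinite.

We show that, for kernels with a power tail (Def. 2.2), the guarantee of [1] extends down to an exponent

$$
\alpha_*\in(0.46,\,0.5)
$$

and no further (Thm. 3.8). This exponent depends neither on the short-range form of the kernel nor on the minimum spacing. Above it, the noise needed for positive definiteness tends to zero as $k$ grows, and so does the expected error of the loss per observation, uniformly in $n$. Below it, the noise needed in the worst case grows like $k^{1-\alpha}$.

The difficulty is that $L_k$ cuts by index rather than by distance. On irregular inputs it is not translation invariant, so its positivity cannot be read from a Fourier transform. We use potential theory instead: the effect of a point on an interval is represented by a positive density on that interval, and we show that repeating this operation is a contraction.

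## 2. The noise floor of banded training

### 2.1. Truncation of covariances with power tails

We call the inputs *$\delta$-separated* if $x_{i+1}-x_i\ge\delta$ for all $i$.

**Definition 2.1 (Noise floor).** The noise floor at bandwidth $k$ is

$$
\nu_k(\kappa,\delta)=\sup\max\{0,-\lambda_{\min}(L_k(K))\},
$$

where the supremum is over all $n$ and all $\delta$-separated inputs.

If $\sigma_{\rm n}^2>\nu_k$, then $\tilde\Sigma\succ0$ for all such inputs. If $\sigma_{\rm n}^2<\nu_k$, this fails for some of them.

**Definition 2.2 (Power tail).** A continuous stationary covariance kernel has a power tail with exponent $\alpha\in(0,1)$ if, for some $c_\kappa>0$ and $\gamma>1$,

$$
\kappa(\tau)=c_\kappa|\tau|^{-\alpha}+O(|\tau|^{-\gamma})\qquad\text{as }|\tau|\to\infty .
$$

At large scales these kernels all look like $|\tau|^{-\alpha}$, which suggests the following continuous problem.

**Definition 2.3 (Admissible exponent).** Divide a bounded interval into consecutive intervals $J_1,\dots,J_N$, called cells. For $k\ge0$ and real $f,g\in L^2$, put

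$$
A(f,g)=\sum_{|i-j|\le k}\int_{J_i}\int_{J_j}\frac{f(x)g(y)}{|x-y|^{\alpha}}\,dy\,dx,\qquad A(f)=A(f,f).
$$

An exponent $\alpha\in(0,1)$ is *admissible* if $A(f)\ge0$ for all cells, all $k$ and all $f$. We define $\alpha_*$ as the infimum of the admissible exponents.

We write $G$ for the same form without the restriction $|i-j|\le k$. Both forms are continuous on $L^2$. The Fourier transform of $|\tau|^{-\alpha}$ is $c_\alpha|\xi|^{\alpha-1}$ with $c_\alpha>0$, so $G$ is positive definite. Throughout, $c$ and $C$ are positive constants that may change from line to line.

### 2.2. Related work

For equispaced inputs the question is classical. The infimum over $n$ of $\lambda_{\min}(L_k(K))$ is then

$$
\min_\omega\Big(\kappa(0)+2\sum_{j=1}^k\kappa(j\delta)\cos j\omega\Big).\tag{1}
$$

By a theorem of Littlewood, Salem and Izumi [3, Ch. V], the partial sums of $\sum_j j^{-\alpha}\cos j\omega$ are uniformly bounded below for $\alpha>\alpha_0$ and are not for $\alpha<\alpha_0$. Here $\alpha_0=0.30844\ldots$ solves $\int_0^{3\pi/2}u^{-\alpha}\cos u\,du=0$ [4]. Our constant $\alpha_*$ is the counterpart of $\alpha_0$ for arbitrary separated inputs.

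Kassi, Stankewitz and Szabó [5] study truncation by distance and obtain posterior contraction rates for SE, Matérn and polynomially decaying kernels. Their general theorems assume that the discarded matrix has norm below $\sigma_{\rm n}^2/2$, whereas that norm is unbounded here. Covariance tapering [6] ensures positivity by altering the retained entries. Guillot and Rajaratnam [7] show that a pattern of zeros preserves all positive definite matrices only if it is block diagonal up to a permutation, so a guarantee for bands must use the kernel.

Our main tool is the sweeping (balayage) formula of M. Riesz [8, 9]. Applying it repeatedly on overlapping intervals is in the spirit of Schwarz's alternating method. For the summable remainder in Lemma 3.6 we use the Gershgorin argument of [1].

## 3. Theoretical results

### 3.1. Sweeping a point onto an interval

Put $r=\alpha/2$ and $\rho=(1-\alpha)/2$, so that $r+\rho=1/2$. Let $B=\mathrm B(r,\rho)$, where $\mathrm B$ is the beta function.

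Let $S$ be a bounded open interval and $z\notin\bar S$. Denote by $a$ the endpoint of $S$ nearer to $z$ and by $b$ the other. Riesz's formula states that the density

$$
\beta_z^S(x)=\frac{\sin\pi\rho}{\pi}\left(\frac{|z-a||z-b|}{|x-a||x-b|}\right)^{\rho}\frac1{|x-z|},\qquad x\in S,
$$

satisfies

$$
\int_S\beta_z^S(x)\,|x-y|^{-\alpha}\,dx=|z-y|^{-\alpha}\qquad\text{for }y\in S.\tag{2}
$$

We extend $\beta_z^S$ by zero. It belongs to $L^2$ because $\rho<1/2$.

For $v\in[0,1]$ define

$$
\theta_0(v)=\frac1B\int_v^1u^{-1/2}(1-u)^{r-1}du,\qquad
\theta_1(v)=\frac{v^r}B\int_v^1u^{\rho-1}(1-u)^{r-1}du,
$$

and $\theta=\theta_0+\theta_1$. Since $v^r\le u^r$ in the second integral, $\theta_0\ge\theta/2$. We assign to $(z,S)$ the weight

$$
w(z,S)=p^{-r}\theta(v),\qquad p=|z-a|,\quad v=\frac p{p+|S|},
$$

and set $w(z,\emptyset)=0$.

**Lemma 3.1 (Moments of the swept density).** *With $\beta=\beta_z^S$,*

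$$
\int_S\frac{\beta(x)}{|x-a|^{r}}dx=p^{-r}\theta_0(v),\qquad
\int_S\frac{\beta(x)}{|x-b|^{r}}dx=p^{-r}\theta_1(v),\qquad
G(\beta)\le rB\,w(z,S)^2 .
$$

*Proof.* By scaling and reflection, take $z=-1$ and $S=(0,l)$, so that $p=1$ and $l=(1-v)/v$. After substituting $x=ly$, each of the two integrals equals

$$
\frac{\sin\pi\rho}{\pi}\,v^{-1/2}(1-v)^r\int_0^1\frac{y^{\lambda-1}(1-y)^{\mu-1}}{1+ly}\,dy,
$$

with $(\lambda,\mu)=(\frac12,1-\rho)$ for the first and $(\lambda,\mu)=(1-\rho,\frac12)$ for the second. In both cases $\lambda+\mu=1+r$. Euler's integral and the hypergeometric form of the incomplete beta function [10, 8.17.8] evaluate the last integral as

$$
\mathrm B(\lambda,\mu)\,v\,{}_2F_1(1,\mu;1+r;1-v)
=r\,\mathrm B(\lambda,\mu)\,\frac{v^\lambda}{(1-v)^{r}}\int_v^1u^{-\lambda}(1-u)^{r-1}du .
$$

Both identities now follow from $\frac{\sin\pi\rho}\pi\,r\,\mathrm B(\frac12,1-\rho)=1/B$.

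By (2), $G(\beta)=\int_S\beta(x)(1+x)^{-2r}dx$. On $S$ we have $x/(1+x)\le1-v$, and hence $(1+x)^{-2r}\le(1-v)^rx^{-r}$. Thus $G(\beta)\le(1-v)^r\theta_0(v)$. Finally, $(1-v)^r\le rB\,\theta_0(v)$ by the definition of $\theta_0$. ∎

At $\alpha=1/2$ the maximum of $\theta$ is about $1.009$, which just fails to give a contraction. The next lemma lets us gain the difference from the monotonicity of the band's edge. Put

$$
\psi(u)=\Big(\big(\tfrac u{1+u}\big)^{1/4}-0.58\Big)^2,\qquad\psi(\infty)=0.42^2 .
$$

**Lemma 3.2 (Averaging along a monotone edge).** *If $\lambda:(0,h)\to[0,\infty)$ is non-increasing, then*

$$
\int_0^h\psi\big(x/\lambda(x)\big)\,x^{-1/2}dx\ \ge\ 0.032\int_0^hx^{-1/2}dx .
$$

*Proof.* The case $\lambda\equiv0$ is clear. Otherwise, we first reduce to constant $\lambda$. The function $\psi$ decreases up to its zero $u_0$ and increases afterwards. Set

$$
x_0=\sup\{x\in(0,h):x/\lambda(x)\le u_0\}>0,\qquad\lambda_0=x_0/u_0 .
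$$

By monotonicity, $\lambda\ge\lambda_0$ on $(0,x_0)$ and $\lambda\le\lambda_0$ on $(x_0,h)$. So $x/\lambda_0$ lies between $u_0$ and $x/\lambda(x)$, which gives $\psi(x/\lambda(x))\ge\psi(x/\lambda_0)$.

Substitute $x=\lambda_0s^4$ and put $t(s)=s(1+s^4)^{-1/4}$. It remains to show that

$$
\int_0^{s_1}\big[(t(s)-0.58)^2-0.032\big]s\,ds\ge0\qquad\text{for all }s_1>0 .
$$

Since $t'(s)=(1+s^4)^{-5/4}$, the function $t$ is increasing and concave. Moreover $t(s)\le s$, $t(0.6)>0.58$ and $t(0.84)>0.759>0.58+\sqrt{0.032}$. Therefore $|t-0.58|\ge g$, where

$$
g(s)=\begin{cases}0.58-s,&0\le s\le0.58,\\ 0,&0.58\le s\le0.6,\\ \sqrt{0.032}\,\min\{1,(s-0.6)/0.24\},&s\ge0.6 .\end{cases}
$$

As a function of $s_1$, the integral $\int_0^{s_1}(g^2-0.032)s\,ds$ first increases from zero, then decreases, and is constant from $0.84$ on. Its final value is

$$
\frac{0.58^4}{12}+0.032\,(0.0624-0.3528)>0.00943-0.00930>0 .\qquad∎
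$$

**Lemma 3.3 (Contraction).** *The following holds for all $\alpha$ in an open interval containing $1/2$. For $x\in S$, let $S_a(x)$ and $S_b(x)$ be bounded open intervals, possibly empty, that adjoin $S$ from outside at $a$ and $b$. Suppose that their lengths are non-increasing in $|x-a|$ and $|x-b|$ respectively. Then*

$$
\int_S\beta_z^S(x)\big[w(x,S_a(x))+w(x,S_b(x))\big]dx\le0.9994\,w(z,S).
$$

*Proof.* We first show that, for $\alpha$ near $1/2$,

$$
\theta(v)<1.01-0.8\,(v^{1/4}-0.58)^2\quad\text{on }[0,1],\qquad\frac2{\mathrm B(\frac12,1-\rho)}>0.83 .\tag{3}
$$

Since $\theta$ is jointly continuous in $(\alpha,v)$ and $[0,1]$ is compact, it suffices to take $\alpha=1/2$. Then $2/\mathrm B(\frac12,\frac34)=0.8346\ldots$, $B=\Gamma(\frac14)^2/\sqrt\pi=7.41629\ldots$ and $\theta_0(0)=2^{-1/2}$. With $t=v^{1/4}$, the bound $(1-u)^{-3/4}\ge1+\frac34u$ gives

$$
\begin{aligned}
\theta(v)&=2^{-1/2}+t-\frac1B\int_0^v\big(u^{-1/2}+t\,u^{-3/4}\big)(1-u)^{-3/4}du\\
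&\le2^{-1/2}+t-\frac{6t^2+1.1\,t^6}B\ \le\ 0.7072+t-0.809\,t^2-0.148\,t^6 .
\end{aligned}
$$

Subtracting the last expression from $1.01-0.8(t-0.58)^2$ leaves

$$
0.03368-0.072\,t+0.009\,t^2+0.148\,t^6 .
$$

This polynomial is convex. At $t=0.586$ its value exceeds $5\cdot10^{-4}$ and its slope is below $10^{-4}$ in absolute value. It is therefore positive on $[0,1]$, which proves (3).

Now take $z=-1$ and $S=(0,l)$, and write $\lambda(x)=|S_a(x)|$. By (3) and Lemma 3.1, the integral to be bounded is at most

$$
1.01\,\theta(v)-0.8\int_0^l\omega(x)\,\psi\big(x/\lambda(x)\big)dx,\tag{4}
$$

where $\omega(x)=\beta_z^S(x)x^{-r}$ has integral $\theta_0(v)$. We can write

$$
\omega(x)=\omega_0(x)(1-x/l)^{-\rho},\qquad\omega_0(x)=C_l\,x^{-1/2}(1+x)^{-1},
$$

so $\omega\ge\omega_0$. The function $(1-x/l)^{-\rho}$ increases and $(1+x)^{-1}$ decreases. Chebyshev's integral inequality, for the probability density proportional to $x^{-1/2}$ on $(0,l)$, thus gives

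$$
\int_0^l\omega\le\tfrac12\mathrm B(\tfrac12,1-\rho)\int_0^l\omega_0 .
$$

Hence $\int_0^l\omega_0\ge0.83\,\theta_0(v)\ge0.415\,\theta(v)$.

On $(0,l)$, the function $(1+x)^{-1}$ is a positive mixture of indicators of intervals $(0,h)$. So Lemma 3.2 shows that the integral in (4) is at least $0.032\int_0^l\omega_0$. It follows that (4) is at most

$$
(1.01-0.8\cdot0.032\cdot0.415)\,\theta(v)\le0.9994\,\theta(v).\qquad∎
$$

### 3.2. Structure preservation for the power kernel

**Theorem 3.4 (Admissibility near one half).** *Every $\alpha$ in the interval of Lemma 3.3 is admissible.*

*Proof.* The case $k=0$ follows from the positivity of $G$. Fix $k\ge1$ and cells which, after scaling, cover $(0,1)$. Constants in this proof may depend on the cells. We enlarge the domain continuously and show that positivity cannot be lost along the way.

Let $E=G-A$, and for $0<T\le1$ put

$$
\Phi(T)=\sup\{E(f):f\in L^2(0,T),\ G(f)=1\}.
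$$

Then $A\ge0$ on $L^2(0,T)$ if and only if $\Phi(T)\le1$, and $\Phi(T)=0$ for small $T$. It suffices to show that $\Phi$ is continuous and never equals $1$.

*Step 1: continuity.* Write $F_f(x)=\int_0^xf$. The form $E$ is a finite sum of integrals over rectangles $J_i\times J_j$ at positive distance from the diagonal, where the kernel is smooth. Integrating by parts in both variables gives

$$
|E(f,g)|\le C\|F_f\|_\infty\|F_g\|_\infty .\tag{5}
$$

For an interval $S$ we have $\int|\widehat{\mathbf 1_S}(\xi)|^2|\xi|^{1-\alpha}d\xi=C|S|^\alpha$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$
\Big|\int_Sf\Big|\le C|S|^rG(f)^{1/2}.
$$

Thus the functions $F_f$, for $f\in L^2(0,1)$ with $G(f)=1$, are uniformly bounded and uniformly Hölder continuous.

The dilation $f_T(x)=T^{r-1}f(x/T)$ maps $L^2(0,1)$ onto $L^2(0,T)$ and preserves $G$. Its primitive is $T^rF_f(x/T)$. By (5), the functions $T\mapsto E(f_T)$ with $G(f)=1$ are therefore uniformly bounded and equicontinuous on compact subsets of $(0,1]$. So their supremum $\Phi$ is continuous.

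*Step 2: positivity improves itself.* Suppose that $\Phi(T)\le1$, and fix $f\in L^2(0,T)$. Call two points of $(0,T)$ *neighbours* if the indices of their cells differ by at most $k$. Call an open interval $S\subset(0,T)$ a *window* if any two of its points are neighbours. Define

$$
\Lambda(z,S)=\int_S\frac{f(y)}{|y-z|^\alpha}dy,\qquad M=\sup\frac{|\Lambda(z,S)|}{w(z,S)},
$$

where the supremum is over non-empty windows $S$ and all real $z\notin\bar S$. By (2), $\Lambda(z,S)=G(f\mathbf 1_S,\beta_z^S)$. Lemma 3.1 then gives $M^2\le rB\,G(|f|)<\infty$.

Let $x$ lie in a window $S$. Up to endpoints, the neighbours of $x$ consist of $S$ and two adjoining intervals $S_a(x)$ and $S_b(x)$. Each of these lies on one side of $x$, so it is itself a window. Both ends of the set of neighbours are non-decreasing in $x$, so the lengths are monotone as Lemma 3.3 requires. With $\beta=\beta_z^S$, formula (2) gives

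$$
A(f,\beta)=\Lambda(z,S)+\int_S\beta(x)\big[\Lambda(x,S_a(x))+\Lambda(x,S_b(x))\big]dx .\tag{6}
$$

By Lemma 3.3, the integral in (6) is at most $0.9994\,M\,w(z,S)$ in absolute value.

Since $A\ge0$ on $L^2(0,T)$, the Cauchy–Schwarz inequality applies to $A$. Also $A(\beta)=G(\beta)$, because $S$ is a window. Hence

$$
|A(f,\beta)|\le\big(rB\,A(f)\big)^{1/2}w(z,S).
$$

Dividing (6) by $w(z,S)$ and taking the supremum yields $M\le0.9994\,M+(rB\,A(f))^{1/2}$. As $M$ is finite, $M^2\le C\,A(f)$.

Now let $z\to\infty$ with $S$ fixed. Then $p^\alpha\Lambda(z,S)\to\int_Sf$ and $p^\alpha w(z,S)\to2|S|^r/(rB)$, so $|\int_Sf|\le CM$ for every window. Up to endpoints, each interval $(0,x)\subset(0,T)$ is a disjoint union of at most $N$ windows. Thus $\|F_f\|_\infty^2\le C\,A(f)$, and (5) gives

$$
E(f)\le C_1A(f)=C_1\big(G(f)-E(f)\big)
$$

with $C_1$ independent of $f$. Therefore $\Phi(T)\le C_1/(1+C_1)<1$. ∎

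The next example shows that there is little room below $1/2$.

**Theorem 3.5 (An inadmissible exponent).** *No $\alpha$ in some open interval containing $0.46$ is admissible.*

*Proof.* Take $\alpha=0.46$, $k=1$ and $N$ cells $[j,j+1)$. Let $g$ be the $\mathrm{Beta}(0.48,0.48)$ density, and put $f(x)=(-1)^jg(x-j)$ on the $j$th cell. If $D$ is the difference of two independent variables with density $g$, then

$$
A(f)=N\,\mathbb E|D|^{-\alpha}-2(N-1)\,\mathbb E(1+D)^{-\alpha}.\tag{7}
$$

Write $(x)_s=\Gamma(x+s)/\Gamma(x)$. Selberg's integral in two variables [10, §5.14] and the duplication formula give

$$
\mathbb E|D|^{2s}=\frac{(0.48)_s\,(0.5)_s}{(0.96)_s\,(0.98)_s},\qquad s>-0.48 .
$$

At $s=-0.23$ this is

$$
\mathbb E|D|^{-\alpha}=\frac{\Gamma(0.25)\Gamma(0.27)\Gamma(0.96)\Gamma(0.98)}{\Gamma(0.48)\Gamma(0.5)\Gamma(0.73)\Gamma(0.75)}=2.502\ldots
$$

Since $D$ is symmetric, the binomial series and Watson's ${}_3F_2$ summation [10, 16.4.6] give

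$$
\begin{aligned}
\mathbb E(1+D)^{-\alpha}&=\sum_{j\ge0}\frac{(\alpha)_{2j}}{(2j)!}\,\mathbb ED^{2j}={}_3F_2(0.23,\,0.73,\,0.48;\ 0.98,\,0.96;\ 1)\\
&=\frac{\pi\,\Gamma(0.98)^2}{\Gamma(0.615)^2\,\Gamma(0.865)^2}=1.257\ldots
\end{aligned}
$$

As $2\cdot1.257>2.503$, the value (7) is negative for large $N$.

The density $g$ is not in $L^2$, so we replace it by its minimum with a large constant. By monotone convergence in each term, $A(f)$ remains negative. For this bounded $f$, the value $A(f)$ is continuous in $\alpha$. ∎

### 3.3. From the power kernel to Gram matrices

Let $\|\cdot\|$ and $\|\cdot\|_{\rm tr}$ denote the operator and trace norms.

**Lemma 3.6 (Transfer of positivity).** *Let $\kappa$ have a power tail with exponent $\alpha$, and suppose that some $\alpha'<\alpha$ is admissible. For each $\delta>0$ there are $C,\varepsilon>0$ such that, for all large $k$ and all $\delta$-separated inputs,*

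$$
L_k(K)\succeq-Ck^{-\varepsilon}I,\qquad\|K-L_k(K)\|_{\rm tr}\le Cnk^{-\varepsilon}.
$$

*Proof.* Rescale so that $\delta=c_\kappa=1$, and let $\eta=\alpha-\alpha'$. We split $\kappa$ into a long-range part whose cut-offs are positive and a summable part which is almost positive. For $R\ge1$ define

$$
q_R(\tau)=|\tau|^{-\alpha'}(R+|\tau|)^{-\eta},\qquad\Delta(\tau)=(1-|\tau|)_+,\qquad h=\kappa-q_R*\Delta .
$$

Let $Q$ and $H$ be the Gram matrices of $q_R*\Delta$ and $h$, so that $K=Q+H$.

*Step 1: the long-range part.* Choose cells $J_i\supset(x_i-\frac12,x_i+\frac12)$. For $\boldsymbol v\in\mathbb R^n$ put $f=\sum_iv_i\mathbf 1_{(x_i-1/2,\,x_i+1/2)}$. By Pólya's criterion, $(R+|\tau|)^{-\eta}=\int\cos(\xi\tau)\,P(d\xi)$ for a finite positive measure $P$. With $A$ taken at the exponent $\alpha'$,

$$
\boldsymbol v^\top L_k(Q)\boldsymbol v=\int\big[A(f\cos\xi\cdot)+A(f\sin\xi\cdot)\big]P(d\xi)\ge0 .
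$$

Thus $L_k(Q)\succeq0$ for every $k$, and in particular $Q\succeq0$. Both matrices have trace $n\,(q_R*\Delta)(0)\le CnR^{-\eta}$.

*Step 2: the summable part.* The functions $e=\kappa-|\cdot|^{-\alpha}$ and

$$
u_R(\tau)=|\tau|^{-\alpha}-q_R(\tau)=\eta\,|\tau|^{-\alpha'}\int_0^R(s+|\tau|)^{-1-\eta}ds
$$

are integrable, and $0\le u_R(\tau)\le R|\tau|^{-1-\alpha}$. Since $h=e+(|\cdot|^{-\alpha}-|\cdot|^{-\alpha}*\Delta)+u_R*\Delta$, we have

$$
|h(\tau)|\le C\big(|\tau|^{-\gamma}+R|\tau|^{-1-\alpha}\big)\qquad\text{for }|\tau|\ge2 .
$$

Using $|x_i-x_j|\ge|i-j|$ and Gershgorin's theorem,

$$
\|H-L_k(H)\|\le C\big(k^{1-\gamma}+Rk^{-\alpha}\big).\tag{8}
$$

We next bound $H$ from below. Both $q_R$ and $u_R$ are completely monotone on $(0,\infty)$ and vanish at infinity. They are therefore mixtures of the kernels $e^{-s|\tau|}$, $s>0$, and have positive Fourier transforms. As $q_R$ decreases, the alternating series test gives

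$$
0\le\hat q_R(\xi)\le2\int_0^{\pi/(2|\xi|)}q_R\le CR^{-\eta}|\xi|^{\alpha'-1}.\tag{9}
$$

The function $\hat u_1$ is continuous and strictly positive. By (9), it is asymptotic to $c_\alpha|\xi|^{\alpha-1}$ at infinity. By scaling,

$$
\hat u_R(\xi)=R^{1-\alpha}\hat u_1(R\xi)\ge c\,(R^{-1}+|\xi|)^{\alpha-1}.
$$

So there is $\xi_0>0$ such that $\hat u_R(\xi)\ge\|e\|_{L^1}$ whenever $|\xi|\le\xi_0$ and $R\ge1/\xi_0$. Take such an $R$, and note that $0\le\hat\Delta\le1$ and $\hat\kappa\ge0$. Then

$$
\hat h\ge\hat\kappa-\hat q_R=\hat e+\hat u_R\ge0\quad(0<|\xi|\le\xi_0),\qquad
\hat h\ge-CR^{-\eta}\hat\Delta\quad(|\xi|>\xi_0).
$$

The continuous integrable function $h+CR^{-\eta}\Delta$ is therefore a covariance kernel. The Gram matrix of $\Delta$ on $1$-separated inputs is $I$, so $H\succeq-CR^{-\eta}I$.

*Step 3: choice of $R$.* Together with Step 1 and (8), this shows that both $-\lambda_{\min}(L_k(K))$ and $n^{-1}\|K-L_k(K)\|_{\rm tr}$ are at most

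$$
C\big(R^{-\eta}+k^{1-\gamma}+Rk^{-\alpha}\big).
$$

Take $R=k^{\alpha/(1+\eta)}$ and $\varepsilon=\min\{\gamma-1,\ \alpha\eta/(1+\eta)\}$. ∎

**Lemma 3.7 (Transfer of counterexamples).** *Let $\kappa$ have a power tail with an inadmissible exponent $\alpha$, and let $\delta>0$. For every large $k$ there are $O(k)$ inputs in $\delta\mathbb Z$ with $\lambda_{\min}(L_k(K))\le-ck^{1-\alpha}$.*

*Proof.* Choose cells $J_1,\dots,J_N$, a bandwidth $k_0$ and a function $f$ with $A(f)<0$. By continuity on $L^2$, we may assume that $f$ is continuous and vanishes outside closed intervals $I_i$ lying in the interiors of the $J_i$.

Let $m=\lfloor k/(4k_0+1)\rfloor$. Put $m$ equispaced *active* points across each $I_i$, and $3m$ equispaced *idle* points strictly inside each gap between consecutive $I_i$. For active points in $I_i$ and $I_j$, the indices differ by at most $(4k_0+1)m\le k$ if $|i-j|\le k_0$. Otherwise they differ by more than $(4k_0+3)m$, which exceeds $k$ when $k$ is large. On the active points, $L_k$ thus retains exactly the pairs of cells retained by $A$.

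Consecutive points are at least $c/m$ apart. Dilate by $Dm$, with the constant $D$ chosen so that all gaps are at least $2\delta$, and round down to $\delta\mathbb Z$. The points remain distinct and keep their order.

Let $\boldsymbol v$ equal $|I_i|f(x)$ at the active point that came from $x\in I_i$, and zero at the idle points. Then $\|\boldsymbol v\|^2\le Cm$, and we claim that

$$
\frac{(Dm)^\alpha}{c_\kappa m^2}\,\boldsymbol v^\top L_k(K)\boldsymbol v\longrightarrow A(f)<0 .\tag{10}
$$

Fix $s>0$. Pairs at original distance greater than $s$ give, up to a vanishing error, a Riemann sum for the part of $A(f)$ with $|x-y|>s$. Since $|\kappa(\tau)|\le C(1+|\tau|)^{-\alpha}$, the remaining pairs contribute $O((s+1/m)^{1-\alpha})$. Letting $m\to\infty$ and then $s\to0$ proves (10). The Rayleigh quotient of $\boldsymbol v$ is therefore at most $-ck^{1-\alpha}$. ∎

We can now state the main result.

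**Theorem 3.8 (Critical exponent of banded training).** *We have $0.46<\alpha_*<0.5$. Let $\kappa$ have a power tail with exponent $\alpha\in(0,1)$, and let $\delta>0$.*

1. *If $\alpha>\alpha_*$, then $\nu_k(\kappa,\delta)=O(k^{-\varepsilon})$ for some $\varepsilon>0$. For each $\sigma_{\rm n}^2>0$ there is $k_1=k_1(\kappa,\delta,\sigma_{\rm n}^2)$ such that, for all $k\ge k_1$, all $n$ and all $\delta$-separated inputs,*

$$
L_k(K)+\sigma_{\rm n}^2I\succ0,\qquad0\le\frac1n\,\mathbb E\,[\,l_{\rm BTC}-l_{\rm NLL}\,]\le\frac{Ck^{-\varepsilon}}{\sigma_{\rm n}^2}.
$$

   *Here $\boldsymbol y\sim\mathcal N(0,\Sigma)$, and $C$ depends only on $\kappa$ and $\delta$.*

2. *If $\alpha<\alpha_*$, then $ck^{1-\alpha}\le\nu_k(\kappa,\delta)\le Ck^{1-\alpha}$ for all large $k$. The lower bound is attained on $O(k)$ inputs in $\delta\mathbb Z$. In particular, at any fixed noise level, every sufficiently large bandwidth fails on some inputs.*

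*Proof.* If $\alpha'$ is admissible and $\alpha'<\alpha<1$, then $\alpha$ is admissible. Otherwise, Lemmas 3.6 and 3.7 would contradict each other for the kernel $(1+\tau^2)^{-\alpha/2}$. Hence Thm. 3.5 gives $\alpha_*>0.46$, while Thm. 3.4 gives $\alpha_*<0.5$.

For part 1, Lemma 3.6 applies. Choose $k_1$ so that its bounds hold and $\tilde\Sigma\succeq\frac12\sigma_{\rm n}^2I$ for $k\ge k_1$. The expected difference of the losses is the Kullback–Leibler divergence $\mathrm{KL}(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\tilde\Sigma))$. It is non-negative and at most the sum of the divergences in both directions, which is

$$
\tfrac12\operatorname{tr}\big[(\tilde\Sigma^{-1}-\Sigma^{-1})(\Sigma-\tilde\Sigma)\big]\le\sigma_{\rm n}^{-2}\,\|K-L_k(K)\|_{\rm tr}.
$$

For part 2, the lower bound is Lemma 3.7. The upper bound holds because the absolute row sums of $L_k(K)$ are at most $C\sum_{j=0}^k(1+j)^{-\alpha}$. ∎

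### 3.4. Limits for the predictive distribution

Thm. 3.5 of [1] states that, for the SE kernel, the predictive covariance formed from $\tilde\Sigma$ and the *untruncated* cross-covariances is also positive definite. That guarantee does not extend to any long-memory exponent.

**Proposition 3.9 (Failure of the predictive guarantee).** *Let $\kappa$ have a power tail with exponent $\alpha\in(0,1)$, and fix $k$, $\delta$ and $\sigma_{\rm n}^2$. Use $x_i=i\delta$, $1\le i\le n$, as both training and test inputs. For large $n$, if $\tilde\Sigma\succ0$, then the predictive covariance $K-K\tilde\Sigma^{-1}K$ has a negative eigenvalue.*

*Proof.* This matrix is the Schur complement of $\tilde\Sigma$ in $\begin{bmatrix}\tilde\Sigma&K\\K&K\end{bmatrix}$. At the vector $(\mathbf 1,-\mathbf 1)$, the quadratic form of the block matrix equals $n\sigma_{\rm n}^2-\sum_{|i-j|>k}K_{ij}$. The sum grows like $n^{2-\alpha}$, so this value is eventually negative. ∎

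## 4. Examples

### 4.1. Rational quadratic kernels

The rational quadratic kernel

$$
\kappa(\tau)=\sigma^2\Big(1+\frac{\tau^2}{\alpha\ell^2}\Big)^{-\alpha/2},\qquad\alpha>0,
$$

is a scale mixture of SE kernels and tends to the SE kernel as $\alpha\to\infty$ [2, Ch. 4]. Its usual shape parameter is $\alpha/2$.

**Corollary 4.1 (Rational quadratic kernels).** *For all $\sigma,\ell,\delta>0$, the noise floor tends to zero if $\alpha\ge1/2$, and has order $k^{1-\alpha}$ if $\alpha\le0.46$.*

*Proof.* For $\alpha<1$, apply Thm. 3.8 with $\gamma=\alpha+2$. For $\alpha\ge1$, write $\kappa=\kappa_1\kappa_2$, where $\kappa_1(\tau)=(1+\tau^2/(\alpha\ell^2))^{-1/4}$ and $\kappa_2$ is again a covariance kernel. The Schur product theorem gives $\nu_k(\kappa,\delta)\le\kappa_2(0)\,\nu_k(\kappa_1,\delta)\to0$. ∎

### 4.2. Time series with missing observations

For fractional Gaussian noise [11], the positive result needs neither noise nor a large bandwidth.

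**Corollary 4.2 (Fractional Gaussian noise).** *If the Hurst index lies in $(\frac12,\frac34]$, then $L_k(K)\succeq0$ for every $k$ and every finite set of integer observation times. If it lies in $[0.77,1)$, the eigenvalues of these matrices are not bounded below.*

*Proof.* For Hurst index $1-\alpha/2$, the kernel is a positive multiple of $|\cdot|^{-\alpha}*\Delta$. In the first case $\alpha\ge1/2$ is admissible, and we apply Def. 2.3 to the step functions used in Lemma 3.6. In the second case $\alpha\le0.46$, and Thm. 3.8 applies. ∎

The gap between $\alpha_0$ and $\alpha_*$ separates complete from incomplete series. It contains, for example, the rational quadratic kernel with $\alpha=0.4$.

**Corollary 4.3 (Effect of missing observations).** *Let $\kappa$ have a power tail with exponent $\alpha\in(\alpha_0,\alpha_*)$. On the complete grid $x_i=i\delta$, one noise level makes $\tilde\Sigma\succ0$ for all $k$ and $n$. Suppose instead that each grid point is deleted independently with a fixed probability in $(0,1)$. Then for every large $k$, almost surely, $\lambda_{\min}(L_k(K))\le-ck^{1-\alpha}$ once the series is long enough.*

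*Proof.* The remainder in Def. 2.2 is summable, so the first claim follows from (1) and the Littlewood–Salem–Izumi theorem. For the second, a translate of the inputs of Lemma 3.7 almost surely occurs as a run of consecutive observations. Its cut-off Gram matrix is then a principal submatrix of $L_k(K)$. ∎

The series length needed in this argument can be exponential in $k$.

## 5. Conclusions

For separated inputs on the line and kernels with power tails, the training guarantee of [1] holds well beyond summable covariances. It ends at a universal exponent between $0.46$ and $0.5$, which is strictly larger than the threshold for equispaced inputs. Below that exponent, the worst-case noise requirement has the same order as the trivial row-sum bound. The predictive guarantee, in contrast, fails for every exponent below one.

We have not determined $\alpha_*$ exactly, treated the case $\alpha=\alpha_*$, or optimised the rate $\varepsilon$. We conjecture that $\alpha_*$ is already determined by equal cells with $k=1$, the configuration of Thm. 3.5, once the profile $g$ is optimised.
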